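# Diamonds without gluing — a short proof of the completion theorem for the Boolean Quadric Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Bettiol, Bomze, Létocart, Rinaldi and Traversi proved that a chordal graph is completable for the Boolean Quadric Polytope if any two of its maximal cliques share at most two vertices. We give a short proof that starts from the definition of chordality and needs neither a gluing of convex combinations nor an ordering of vertices or cliques. A valid inequality is split into nonnegative functions on the cliques, with no control on their degree. The pieces are then quadratic automatically, because a term of higher degree belongs to only one maximal clique and cannot cancel. We also show that both assumptions on the graph are necessary. In particular, the conjectured extension to all chordal graphs fails on five vertices.

**Keywords** Boolean Quadric Polytope · Matrix Completion · Chordal Graph · Sparse Problem

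**Mathematics Subject Classification (2010)** 90C09 · 90C20 · 90C57

## 1 Introduction and literature review

Consider the binary quadratic problem

$$\min\{x^\top Qx \;:\; x^\top A_ix\le b_i\ \ \forall i\in\mathcal I,\ \ x\in\{0,1\}^n\},\tag{1}$$

with symmetric matrices $Q$ and $A_i$. Bettiol et al. [4] bound (1) by replacing $xx^\top$ with a matrix in the Boolean Quadric Polytope (BQP) [11]. For sparse problems they require only certain principal blocks to lie in the BQP, and ask when this gives the same bound. Their main result [4, Proposition 5] says that a chordal graph whose maximal cliques pairwise share at most two vertices is *BQP completable*. Hence the two relaxations are equivalent when the blocks are the maximal cliques of such a graph.

The proof in [4] has three stages. An affine independence argument shows that the convex combinations on two blocks induce the same weights on their overlap. A family of transportation problems then glues the two combinations into one. Finally, a perfect elimination ordering is used to sort the cliques and repeat the gluing.

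The result can also be derived from composition theorems for polytopes. Such theorems were given by Barahona [2] for the cut polytope, by Padberg [11] for the BQP, and by Del Pia and Khajavirad [6,7] for multilinear sets; see [5] for Margot's general framework. Another route is Vorob'ev's theorem on consistent marginals [12]. These derivations again combine a composition step for two pieces with a tree-like arrangement of the maximal cliques.

We work with valid inequalities, as Agler et al. [1] did for semidefinite completion. Our two tools are classical, and both are proved below. One is the existence of clique separators in chordal graphs, due to Dirac [8]. The other is minimization over one side of a separator, familiar from nonserial dynamic programming [3] and from max-cut decompositions [2,9]. The closest precedent is the lemma of Grimm, Netzer and Schweighofer [10, Lemma 3], who split positive polynomials in this way under the running intersection property, also in order to avoid gluing measures. Our Lemma 1 is a Boolean version of theirs.

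What we add is the observation that *the degree of the pieces need not be controlled during the splitting*, since it can be recovered at the end by comparing coefficients. The induction therefore does not have to bound the size of a separator or identify it with an intersection of maximal cliques. Any clique separator will do, and so no clique tree or elimination ordering is needed.

## 2 BQP relaxation and BQP block relaxation

For a finite set $C$, let $BQP^C:=\operatorname{conv}\{yy^\top: y\in\{0,1\}^C\}$. Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. It is *chordal* if it has no chordless cycle of length at least four. The empty set and the singletons count as cliques.

**Definition 1** A *partial matrix* $Y$ on $G$ consists of real entries $Y_{pq}=Y_{qp}$, specified for $p=q$ and for $\{p,q\}\in E$. It is *partial BQP* if its principal submatrix $Y^C$ lies in $BQP^C$ for every maximal clique $C$. A *completion* of $Y$ is a matrix in $BQP^V$ that agrees with $Y$ on the specified entries. The graph $G$ is *BQP completable* if every partial BQP matrix on $G$ has a completion.

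Suppose that blocks $B_1,\dots,B_k$ cover $V$, and that $Q$ and all $A_i$ vanish outside $\bigcup_j B_j\times B_j$. The *sparsity graph* joins two vertices if they lie in a common block. The two relaxations of [4] are

$$\min\{\langle Q,X\rangle : \langle A_i,X\rangle\le b_i\ \ \forall i\in\mathcal I,\ \ X\in BQP^V\},\tag{2}$$

$$\min\{\langle Q,Y\rangle : \langle A_i,Y\rangle\le b_i\ \ \forall i\in\mathcal I,\ \ Y^{B_j}\in BQP^{B_j}\ \ \forall j\}.\tag{3}$$

In (3), $Y$ is a partial matrix on the sparsity graph, which expresses that the blocks agree on their overlaps.

Every real function on $\{0,1\}^V$ has a unique expression as a multilinear polynomial. Terms and degrees always refer to this expression, and *quadratic* means of degree at most two.

**Definition 2** A function on $\{0,1\}^V$ is *$G$-sparse* if the variables of each of its terms are indexed by a clique of $G$. For a $G$-sparse quadratic function $f$ and a partial matrix $Y$ on $G$, let $\ell_Y(f)$ be the number obtained from $f$ by replacing the monomials $x_p$ and $x_px_q$ with $Y_{pp}$ and $Y_{pq}$, respectively.

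The partial matrices that have a completion form the convex hull of the restrictions of the matrices $xx^\top$, $x\in\{0,1\}^V$. The affine functions of $Y$ are exactly the maps $Y\mapsto\ell_Y(f)$, and such a map takes the value $f(x)$ at $xx^\top$. Since a polytope is described by its valid inequalities,

$$Y\text{ has a completion}\iff \ell_Y(f)\ge0\ \text{ for every $G$-sparse quadratic } f\ge0.\tag{4}$$

## 3 Equivalence of the relaxations — role of the overlaps

### 3.1 Splitting a nonnegative function

The following lemma makes no assumption on degrees or overlaps.

**Lemma 1** *If $G$ is chordal, every $G$-sparse function $f\ge0$ is a sum of nonnegative functions, each depending only on the variables of one clique.*

*Proof* We use induction on the number of vertices. If $G$ is complete, there is nothing to prove. Otherwise, take distinct nonadjacent vertices $u,w$. Let $U$ be the connected component of $u$ after deleting $w$ and its neighbours, and let $S$ be the set of vertices of $G$ outside $U$ with a neighbour in $U$. Then $w$ is adjacent to all of $S$ and to none of $U$. Hence $S$ is a clique: if $s,t\in S$ were nonadjacent, a shortest $s$–$t$ path with interior in $U$ would form, together with $w$, a chordless cycle of length at least four.

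Let $g$ be the sum of the terms of $f$ that contain a variable indexed by $U$. By sparsity, $g$ depends only on $x_{U\cup S}$. So $m:=\min_{x_U}g$ depends only on $x_S$, and is $G$-sparse because $S$ is a clique. Write

$$f=(g-m)+(f-g+m).$$

Both summands are $G$-sparse. The first is nonnegative and does not involve $x_w$. The second equals $\min_{x_U}f$, so it is nonnegative and does not involve $x_u$. Apply the inductive hypothesis to them on the chordal graphs $G-w$ and $G-u$, respectively. □

### 3.2 BQP completion

We can now prove the theorem of [4].

**Proposition 1** *Let $G$ be a chordal graph in which distinct maximal cliques share at most two vertices. Then $G$ is BQP completable.*

*Proof* Let $Y$ be partial BQP, and let $f\ge0$ be $G$-sparse and quadratic. Grouping the summands of Lemma 1 gives $f=\sum_C f_C$, where $C$ runs over the maximal cliques and $f_C\ge0$ depends only on $x_C$.

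Three distinct vertices lie in at most one maximal clique, so a monomial of degree three or more occurs in at most one $f_C$. As it does not occur in the sum $f$, it occurs in none. Thus every $f_C$ is quadratic.

Writing $Y^C$ as a convex combination $\sum_y\mu_y\,yy^\top$, we get $\ell_Y(f_C)=\sum_y\mu_yf_C(y)\ge0$. Summing over $C$ gives $\ell_Y(f)\ge0$, and (4) applies. □

**Corollary 1** *If the blocks are the maximal cliques of a chordal graph and pairwise share at most two vertices, then the feasible points of (3) are exactly the restrictions of the feasible points of (2), with the same objective values.*

*Proof* The principal submatrices of a matrix in $BQP^V$ lie in the corresponding BQPs. Conversely, by Proposition 1, every feasible point of (3) has a completion. The objective and the linear constraints involve only specified entries, so restriction and completion leave them unchanged. □

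The two-block result [4, Proposition 2] is the case $k=2$.

*Remark 1* That the blocks are the maximal cliques is implicit in [4, Corollary 1], and this assumption cannot be dropped. The blocks $\{1,2\},\{1,3\},\{2,3\}$ have a triangle as sparsity graph. For the objective $\sum_{p<q}x_px_q-\sum_px_p$ without constraints, (2) has value $-1$. However, $Y_{pp}=\frac12$, $Y_{pq}=0$ for $p\ne q$, is feasible for (3) with value $-\frac32$.

### 3.3 Necessity of the assumptions

This subsection is not needed for Proposition 1. It shows, again by (4), that the proposition covers all BQP completable graphs. The cycle example is that of [4, Proposition 4]. The second example rests on Bernstein's classical construction of three pairwise independent bits; for general necessary conditions for composition, see [5,6].

**Proposition 2** *If $G$ is BQP completable, then $G$ is chordal and distinct maximal cliques of $G$ share at most two vertices.*

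*Proof* A partial BQP matrix on an induced subgraph extends by zeros to a partial BQP matrix on $G$, and a completion of the extension restricts to a completion of the original. It therefore suffices to find an induced subgraph that is not BQP completable whenever one of the two conditions fails.

Suppose that $1,\dots,l$ is a chordless cycle with $l\ge4$. On this cycle set $Y_{1l}=Y_{l1}=0$, and set all other specified entries to $\frac12$. Each edge block is the average of $yy^\top$ over $y\in\{00,11\}$ or over $y\in\{10,01\}$, so $Y$ is partial BQP. The function

$$f=\sum_{p=1}^{l-1}(x_p-x_{p+1})^2-(x_1-x_l)^2$$

is nonnegative on binary vectors, but $\ell_Y(f)=-1$. By (4), $Y$ has no completion.

Now suppose that distinct maximal cliques $C,D$ share three vertices, say $1,2,3$. Since $C\cup D$ is not a clique, there are nonadjacent vertices, say $4\in C\setminus D$ and $5\in D\setminus C$. On these five vertices take

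$$Y=\frac14\begin{pmatrix}2&1&1&2&1\\1&2&1&2&1\\1&1&2&2&1\\2&2&2&3&?\\1&1&1&?&1\end{pmatrix}.$$

The block on $\{1,2,3,4\}$ is the average of $yy^\top$ over $0000,\,1101,\,1011,\,0111$. The block on $\{1,2,3,5\}$ is the average over $1000,\,0100,\,0010,\,1111$. So $Y$ is partial BQP. With $\sigma=x_1+x_2+x_3$, let

$$f=(\sigma-2x_4)^2+(\sigma-2x_5-1)^2-1.$$

This function has no term $x_4x_5$, and it is nonnegative because one of the two squared integers is odd. The first square vanishes on the first list of vectors and the second square on the second list. Hence $\ell_Y(f)=-1$, and again $Y$ has no completion. □

The last graph is $K_5$ with one edge removed, which is chordal. Together with Proposition 1, this gives the following.

**Corollary 2** *A graph is BQP completable if and only if it is chordal and its distinct maximal cliques share at most two vertices. In particular, the conjecture that all chordal graphs are BQP completable [4, Proposition 6] is false.*

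## 4 Conclusions

Each assumption of the completion theorem is used in one place. Chordality splits a nonnegative sparse function into nonnegative functions on cliques. The bound on the overlaps prevents terms of degree three or more from cancelling. Beyond the definitions, the proof uses only the multilinear expression of a function on the cube and the description of a polytope by its valid inequalities. Neither assumption can be weakened, so the diamond, with an overlap of two vertices, marks the limit of BQP completability.
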